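# A SINGLE-INDUCTION APPROACH TO THE VIOLATION BOUND FOR THE NONPARAMETRIC CHANCE-CONSTRAINED KNAPSACK PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a chance-constrained knapsack problem (CCKP), items have random volumes, and the probability of exceeding the capacity must stay below a given level. For independent bounded volumes whose upper tails obey linear bounds, Xu, Zhang, Xu, and Long obtained an explicit upper bound on this probability. Their proof has two stages: (1) comparing the probability with the volume of a sliced cube; (2) computing that volume. It uses three inductions, the second mean value theorem for integrals, and inclusion-exclusion. We prove the same bound by one induction on functions of one variable. The argument is the classical recursion for sums of uniform variables, with one equality replaced by an inequality. It needs no densities. Under the same assumptions, it also covers heterogeneous deviations and gives the exact worst-case violation probability.

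**Key words.** knapsack problem, chance constraint, distributionally robust optimization, Irwin–Hall distribution

**MSC codes.** 90C15, 90C27, 60E15

## 1. Introduction.

The binary knapsack problem asks for a most valuable set of items that fits within a capacity $b$. When the volumes $\tilde a_i$ are random, a standard model allows overflow with probability at most $\alpha$. With item values $c_i$, this is the chance-constrained knapsack problem

$$
\text{(CCKP)}\qquad \max_{x\in\{0,1\}^n}\left\{\sum_{i=1}^n c_ix_i:\ \operatorname{Prob}\left(\sum_{i=1}^n\tilde a_ix_i>b\right)\le\alpha\right\}. \tag{1.1}
$$

Xu, Zhang, Xu, and Long [10] study (1.1) for independent bounded volumes, each described by an interval and a linear bound on its upper tail. Their main result [10, Theorem 3.1] bounds the worst-case violation probability in closed form. Their deterministic reformulation and algorithms rest on this bound, and its proof is the subject of this article.

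The proof in [10], the only one we know in the literature, separates comparison from computation. An induction using the second mean value theorem first bounds the probability by a multiple integral [10, Theorem 2.1]. Up to a constant, that integral is the volume of a cube cut by a half-space. Inclusion-exclusion expresses it through volumes of simplices, which two more inductions evaluate [10, Lemmas 3.2 and 3.3].

The volume computation has a long history, since it amounts to finding the distribution of a sum of independent uniform variables. For identical intervals this is the Irwin–Hall distribution. Inductive derivations appear in Olds [8], Feller [4, section I.9], and Buonocore, Pirozzi, and Caputo [3]. Barrow and Smith [1] integrate truncated powers, Mitra [7] uses difference calculus, and Bradley and Gupta [2] use Fourier inversion. Marichal and Mossinghoff [6] give the inclusion-exclusion proof and trace the subject back to Pólya.

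The comparison belongs to the theory of stochastic orders [9, section 1.A], and standard tools already shorten it. One can couple each volume with a larger uniform variable, enlarge the resulting box to a cube, and invoke the slice formula of [1, 6]. A self-contained version of this route must still construct the coupling, compare the two domains, and prove the slice formula.

We observe that the last of these tasks can absorb the other two. The classical induction for uniform sums averages the tail of the previous partial sum over a moving window. The tail assumption of [10] yields the same recursion as an inequality, up to a constant factor, and an inequality is all that the induction needs. The ingredients are not new: the recursion and its solution are those of [1, 4, 8], and conditioning on the other summands is the usual way to show that convolution preserves stochastic order. The simplification lies in doing both in a single step.

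The contributions of this article are the following.

1. We prove [10, Theorem 3.1] at full strength by one induction. There is no comparison theorem, coupling, or multidimensional volume. The only tools are Fubini's theorem, the integral of a power, and the binomial theorem.
2. Under the same independence and tail assumptions, changing the window gives the heterogeneous bound of [10, Remark 3.5] and the exact worst-case probability.

**Organization.** Section 2 recalls the model. Section 3 contains the proof. Section 4 gives extensions, none of which is needed for section 3. Section 5 concludes.

**Notation.** A tilde marks a random variable, $\mathbb I\{\cdot\}$ is an indicator, and $C_m^k$ is the binomial coefficient "$m$ choose $k$." For an integer $j\ge0$, the truncated power $(r)_+^j$ equals $r^j$ if $r>0$ and $0$ otherwise. In particular, $(r)_+^0=\mathbb I\{r>0\}$. Empty sums equal $0$, and empty products equal $1$.

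## 2. Distributional ambiguity set for the CCKP.

Let $N:=\{1,\dots,n\}$. Following [10], write $\tilde a_i=\bar a_i+\hat a\tilde z_i$, where $\bar a_i$ is a nominal volume, $\hat a>0$ is a common scale, and the $\tilde z_i$ are independent with values in $[-1,1]$. For $x\in\{0,1\}^n$, put

$$
I(x):=\{i\in N:x_i=1\},\qquad m(x):=|I(x)|,\qquad \beta(x):=b-\sum_{i\in I(x)}\bar a_i.
$$

**Definition 2.1** (ambiguity set [10, (2.11)]). *Given $\mu_i\in(0,2]$, let $\mathcal F_i$ consist of the distributions on $[-1,1]$ under which*

$$
\operatorname{Prob}(\tilde z_i>y)\le\frac{1-y}{\mu_i}\qquad\forall y\in[-1,1]. \tag{2.1}
$$

*Let $\mathcal F$ be the set of product distributions with $i$th marginal in $\mathcal F_i$ for every $i\in N$.*

In [10], $1/\mu_i$ is the maximum average tail probability distribution (MATPD) of a variable with a density, that is, the least constant for which (2.1) holds. Taking $y=-1$ shows that then $\mu_i\le2$. Definition 2.1 therefore covers every finite MATPD. It also admits distributions without densities.

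We use (2.1) in the form

$$
\mu_i\operatorname{Prob}(\tilde z_i>y)\le\int_{-1}^1\mathbb I\{v>y\}\,dv\qquad\forall y\in\mathbb R. \tag{2.2}
$$

For $y\in[-1,1]$ this is (2.1). For $y>1$ both sides vanish, and for $y<-1$ it reads $\mu_i\le2$.

## 3. Bounding the violation probability under the ambiguity set.

We now state and prove the main result. No restriction on $b$ is needed.

**THEOREM 3.1** (Xu, Zhang, Xu, and Long [10, Theorem 3.1]). *Let $\mathcal F$ be as in Definition 2.1. For every $x\in\{0,1\}^n$ and $b\in\mathbb R$,*

$$
\sup_{F\in\mathcal F}\operatorname{Prob}\left(\sum_{i=1}^n(\bar a_i+\hat a\tilde z_i)x_i>b\right)
\le\sum_{k=0}^{m(x)}(-1)^kC_{m(x)}^k\,
\frac{\big([m(x)-2k]\hat a-\beta(x)\big)_+^{m(x)}}{m(x)!\,\prod_{i=1}^n(\hat a\mu_i)^{x_i}}. \tag{3.1}
$$

*Proof.* Fix $F\in\mathcal F$, number the selected items $1,\dots,m$, and define

$$
\tilde s_j:=\tilde z_1+\dots+\tilde z_j,\qquad p_j(t):=\frac{(-t)_+^j}{j!},\qquad \Delta\varphi(t):=\varphi(t-1)-\varphi(t+1).
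$$

We show by induction on $j=0,\dots,m$ that

$$
\mu_1\cdots\mu_j\operatorname{Prob}(\tilde s_j>t)\le\Delta^jp_j(t)\qquad\forall t\in\mathbb R. \tag{3.2}
$$

For $j=0$, both sides equal $\mathbb I\{t<0\}$. For $j\ge1$, condition on $\tilde s_{j-1}$, which is independent of $\tilde z_j$. Then (2.2) with $y=t-\tilde s_{j-1}$, followed by Fubini's theorem, gives

$$
\mu_j\operatorname{Prob}(\tilde s_j>t)\le\mathbb E\int_{-1}^1\mathbb I\{v>t-\tilde s_{j-1}\}\,dv=\int_{-1}^1\operatorname{Prob}(\tilde s_{j-1}>t-v)\,dv. \tag{3.3}
$$

Multiplying by $\mu_1\cdots\mu_{j-1}$ and applying the induction hypothesis, we obtain

$$
\mu_1\cdots\mu_j\operatorname{Prob}(\tilde s_j>t)\le\int_{-1}^1(\Delta^{j-1}p_{j-1})(t-v)\,dv=\Delta^jp_j(t). \tag{3.4}
$$

The equality holds because $\int_{-1}^1p_{j-1}(t-v)\,dv=p_j(t-1)-p_j(t+1)$ for every $t$, and $\Delta^{j-1}$ is a linear combination of shifts. This proves (3.2).

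Since $\Delta$ is the difference of two commuting shifts, the binomial theorem gives

$$
\Delta^mp_m(t)=\frac1{m!}\sum_{k=0}^m(-1)^kC_m^k\,(m-2k-t)_+^m.
$$

The capacity is exceeded exactly when $\tilde s_m>\beta(x)/\hat a$. Hence (3.2) with $j=m$ and $t=\beta(x)/\hat a$ yields (3.1). ∎

The tail assumption and independence enter only through the inequality in (3.3). This has two immediate consequences.

*Remark* 3.2. If every $\tilde z_i$ is uniform on $[-1,1]$ and $\mu_i=2$, then (2.2) is an equality, and so are (3.2)–(3.4). Thus (3.1) is attained, as stated in [10, Remark 3.4]. In this case the proof is the classical derivation of the Irwin–Hall distribution. The general theorem takes no more steps than that special case.

*Remark* 3.3. For dependent variables, (3.2) remains valid provided that (2.2) holds almost surely for the conditional distribution of $\tilde z_j$ given $\tilde s_{j-1}$, for $j=1,\dots,m$. That condition is all that (3.3) uses.

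## 4. Extensions.

Section 4.1 allows each item its own window of integration. Section 4.2 chooses the windows so that the bound becomes exact.

### 4.1. Extension to heterogeneous deviations.

**THEOREM 4.1.** *Let $\tilde y_1,\dots,\tilde y_m$ be independent. Suppose that $r_i\in\mathbb R$ and $w_i,\lambda_i>0$ satisfy*

$$
\lambda_i\operatorname{Prob}(\tilde y_i>y)\le\int_{r_i-w_i}^{r_i}\mathbb I\{v>y\}\,dv\qquad\forall y\in\mathbb R,\ i=1,\dots,m. \tag{4.1}
$$

*Then, for every $t\in\mathbb R$,*

$$
\operatorname{Prob}\left(\sum_{i=1}^m\tilde y_i>t\right)\le\sum_{J\subseteq\{1,\dots,m\}}(-1)^{|J|}\,
\frac{\big(\sum_{i=1}^mr_i-t-\sum_{i\in J}w_i\big)_+^m}{m!\,\prod_{i=1}^m\lambda_i}. \tag{4.2}
$$

*If (4.1) is an equality for all $i$ and $y$, then (4.2) is an equality.*

*Proof.* The operators $\Delta_i\varphi(t):=\varphi(t-r_i)-\varphi(t-r_i+w_i)$ commute, and

$$
\int_{r_j-w_j}^{r_j}p_{j-1}(t-v)\,dv=\Delta_jp_j(t).
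$$

Repeat (3.3) and (3.4), using (4.1) in place of (2.2) and integrating over $[r_j-w_j,r_j]$ at step $j$. This gives

$$
\lambda_1\cdots\lambda_j\operatorname{Prob}(\tilde y_1+\dots+\tilde y_j>t)\le\Delta_1\cdots\Delta_jp_j(t),
$$

with equality at every step if (4.1) is always an equality. Expanding $\Delta_1\cdots\Delta_m$ gives (4.2). ∎

Suppose the volumes are $\bar a_i+\hat a_i\tilde z_i$, with individual scales $\hat a_i>0$ and $F\in\mathcal F$. By (2.2), the variable $\tilde y_i=\hat a_i\tilde z_i$ satisfies (4.1) with $r_i=\hat a_i$, $w_i=2\hat a_i$, and $\lambda_i=\hat a_i\mu_i$. Applied to the selected items with $t=\beta(x)$, inequality (4.2) is the bound of [10, Remark 3.5], where the term $J=\emptyset$ is written separately and factored out.

*Remark* 4.2. The comparison result [10, Theorem 2.1], which we did not use, follows from the same step. Let the $\tilde z_i$ be independent with densities on $[-1,1]$. Suppose that $\operatorname{Prob}(\tilde z_i>y)\le\int_{-1}^1\mathbb I\{v>y\}g_i(v)\,dv$ for $y\in[-1,1]$, where $g_i\ge0$ is integrable. Both sides are constant on $(-\infty,-1]$ and on $[1,\infty)$, so the inequality holds for all real $y$. As in (3.3),

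$$
\operatorname{Prob}(\tilde s_j>t)\le\int_{-1}^1\operatorname{Prob}(\tilde s_{j-1}>t-v)\,g_j(v)\,dv.
$$

Iterating down to $\tilde s_0=0$ bounds $\operatorname{Prob}(\tilde s_m>t)$ by the integral of $\prod_jg_j(v_j)$ over $\{v\in[-1,1]^m:\sum_jv_j>t\}$, which is that result.

### 4.2. Application to the exact worst case.

It is a standard consequence of stochastic dominance that a sum of independent variables has its largest tail when each summand does [9, section 1.A]. See [5] for a recent study of sharp bounds under prescribed tails. In the present model, Theorem 4.1 identifies the extremal distribution and evaluates its tail at once.

**COROLLARY 4.3.** *Under the assumptions of Theorem 3.1, the supremum in (3.1) equals*

$$
\sum_{J\subseteq I(x)}(-1)^{|J|}\,
\frac{\big([m(x)-\sum_{i\in J}\mu_i]\hat a-\beta(x)\big)_+^{m(x)}}{m(x)!\,\prod_{i\in I(x)}(\hat a\mu_i)}. \tag{4.3}
$$

*It is attained when each $\tilde z_i$ is uniform on $[1-\mu_i,1]$.*

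*Proof.* Probabilities are at most one, so every distribution in $\mathcal F_i$ satisfies

$$
\mu_i\operatorname{Prob}(\tilde z_i>y)\le\min\{\mu_i,\max\{1-y,0\}\}=\int_{1-\mu_i}^1\mathbb I\{v>y\}\,dv\qquad\forall y\in\mathbb R.
$$

The uniform distribution on $[1-\mu_i,1]$ gives equality, and it belongs to $\mathcal F_i$ because $\mu_i\le2$. Apply Theorem 4.1 to the selected $\tilde z_i$ with $r_i=1$, $w_i=\lambda_i=\mu_i$, and $t=\beta(x)/\hat a$. ∎

For example, take $m(x)=2$, $\hat a=\mu_1=\mu_2=1$, and $\beta(x)=3/4$. The bound (3.1) is $25/32$, whereas the exact value (4.3) is $23/32$. The advantage of (3.1) is that it has $m(x)+1$ terms, against $2^{m(x)}$ in (4.3).

## 5. Conclusions.

For independent bounded volumes with linear tail bounds, the violation bound of [10] follows by iterating the one-dimensional inequality (3.3). The common window $[-1,1]$ gives the compact formula used in [10], and the individual windows $[1-\mu_i,1]$ give the exact worst case.

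Any window $[1-w_i,1]$ with $w_i\ge\mu_i$ also satisfies (4.1) with $\tilde y_i=\tilde z_i$ and $\lambda_i=\mu_i$. Rounding the $\mu_i$ up to a few common widths therefore gives valid intermediate bounds. We have not examined whether these improve the knapsack solutions enough to justify their computational cost.
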